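# EXACT LOCALIZATION: A SHORT PROOF BY CAUCHY–SCHWARZ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Evidence Resolution* (Anonymous, 2026) places the sample size needed to locate the best of $M$ Gaussian candidates between $H_{\mathrm{sel}}/4$ and $14H_{\mathrm{sel}}+1$. We give a short proof from first principles, under the same hypotheses. One application of Cauchy–Schwarz, summed over the wrong answers, gives the whole lower bound. It requires no relative entropy, mutual information, Fano inequality, or case distinction. A union bound and one integral give the upper bound, with 14 improved to 8. A separate example shows that 8 is optimal.

## 1 INTRODUCTION

A search for the best candidate can be hard because one competitor is very close, or because many are fairly close. Anonymous (2026, Theorem 1, restated as Theorem B.1) shows that the larger of these two costs determines the sample size in a balanced Gaussian model. That proof obtains each cost from its own information-theoretic argument. We ask: **can one elementary inequality account for both?**

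It can. Suppose a selector with $m$ observations per candidate reliably finds competitor $j$ after $j$ has been swapped into first place. By Cauchy–Schwarz, it must also choose $j$ *without* the swap, with probability at least $\frac12e^{-2m\Delta_j^2}$, where $\Delta_j$ is the gap of $j$. These mistakes are disjoint, so their probabilities add up to at most the permitted error $\delta$. The size of each term gives the confidence cost, and the number of terms gives the multiplicity cost.

This note provides **(i)** a single argument for the full lower bound, with its constant $1/4$; **(ii)** a shorter upper bound, with constant 8; and **(iii)** an example showing that no smaller constant works.

## 2 RELATION TO TESTING INEQUALITIES AND BEST-ARM IDENTIFICATION

Applying Cauchy–Schwarz to a likelihood ratio is classical. It underlies the constrained risk inequality of Brown & Low (1996) and its extension by Duchi & Ruan (2021). Moment-based alternatives to Fano's inequality appear in Guntuboyina (2011), Venkataramanan & Johnson (2018), and Baraud (2018). The observation that all wrong answers share one error budget is behind the inequality of Birgé (2005). Disjoint events are likewise summed under a common law in adaptive bandit lower bounds (Aronow, Kallus, & Lopatto, 2026). A Birgé-type inequality, such as that of Gerchinovitz, Ménard, & Stoltz (2017, Proposition 4), could also merge the two lower-bound arguments of Anonymous (2026). It would, however, move the information theory into a citation.

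The closest earlier result is Krishnamurthy (2015), who bounds the minimax error of any finite Gaussian family on both sides through sums of exponentiated squared distances. His converse uses Fano's inequality with a nonuniform prior and requires the sum to exceed a threshold larger than one. It therefore says nothing for two candidates and does not give the $\log(1/\delta)$ cost. Jamieson et al. (2013) obtain non-adaptive lower bounds by first showing that the largest sample mean is the Bayes rule over *all* permutations of the means. The theorem below assumes correctness only on the original instance and its single swaps.

We claim none of these tools as new. Our contribution is a direct proof of this theorem, with its constants, that invokes none of the results above.

## 3 EXACT LOCALIZATION AND ITS SAMPLE COMPLEXITY

### 3.1 MODEL

There are $M=K+1\ge2$ candidates, labeled $0,\dots,K$. We observe independent variables

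$$X_{i,t}\sim N(\mu_i,1),\qquad i=0,\dots,K,\quad t=1,\dots,m.$$

Label the candidates so that the gaps $\Delta_k=\mu_0-\mu_k$ satisfy

$$0<\Delta_1\le\dots\le\Delta_K.$$

Let $P_0$ be the law of the data under $\mu$. For $j\ge1$, let $P_j$ be the law after exchanging $\mu_0$ and $\mu_j$. These laws form the **local permutation class**, and candidate $j$ is best under $P_j$.

A selector $\widehat J$, which may be randomized and may depend on $\mu$ and $\delta$, is **$\delta$-correct** if

$$P_j(\widehat J=j)\ge1-\delta\qquad(j=0,\dots,K).$$

Let $m^\star_{\mathrm{sel}}$ be the least $m$ for which such a selector exists, and put

$$H_{\mathrm{sel}}=\max\left\{\frac{\log(1/\delta)}{\Delta_1^2},\ \max_{2\le k\le K}\frac{\log k}{\Delta_k^2}\right\}.$$

The inner maximum is absent when $K=1$.

### 3.2 MAIN SELECTION THEOREM

**Theorem 1 (exact localization).** For every such $\mu$ and every $0<\delta\le1/4$,

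$$\boxed{\frac14H_{\mathrm{sel}}\ \le\ m^\star_{\mathrm{sel}}\ \le\ \lceil8H_{\mathrm{sel}}\rceil.}$$

Appendix A contains the complete proof. Since $\lceil8H_{\mathrm{sel}}\rceil\le14H_{\mathrm{sel}}+1$, this includes the theorem of Anonymous (2026).

**Proposition 1 (the constant 8 is optimal).** There are no constants $c<8$ and $C$ such that $m^\star_{\mathrm{sel}}\le cH_{\mathrm{sel}}+C$ for all $M$, all $\mu$, and all $0<\delta\le1/4$.

Appendix B gives the example. It plays no part in the proof of Theorem 1.

## 4 DISCUSSION AND LIMITATIONS

The table shows which steps have been removed.

| Step | Anonymous (2026), Appendix B | This note |
|---|---|---|
| Confidence cost | Data processing for relative entropy, then a Bernoulli entropy estimate | Cauchy–Schwarz, summed over competitors |
| Multiplicity cost, $k\ge4$ | A prior, a mutual-information bound, and Fano's inequality | The same sum |
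| Multiplicity cost, $k=2,3$ | Separate reduction to the confidence cost | The same sum |
| Upper bound | Union bound, error allocation $6\delta/(\pi^2k^2)$, and numerical estimates of logarithms | Union bound and one integral |

The scope is that of the original theorem: independent Gaussian observations with unit variance and equal allocation. We do not claim that the lower constant $1/4$ is optimal, and we do not address the certification procedure or the experiments of Anonymous (2026).

## REFERENCES

Anonymous. (2026). Evidence Resolution: Certifying how much personalization finite evidence can support. Under review at ICLR 2027.

Aronow, P. M., Kallus, N., & Lopatto, P. (2026). A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

Baraud, Y. (2018). About the lower bounds for the multiple testing problem. arXiv:1807.05410.

Birgé, L. (2005). A new lower bound for multiple hypothesis testing. *IEEE Transactions on Information Theory*, 51(4), 1611-1615.

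Brown, L. D., & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24(6), 2524-2535.

Duchi, J. C., & Ruan, F. (2021). A constrained risk inequality for general losses. *AISTATS 2021*, PMLR 130, 802-810.

Gallager, R. G. (1968). *Information Theory and Reliable Communication*. Wiley.

Gerchinovitz, S., Ménard, P., & Stoltz, G. (2017). Fano's inequality for random variables. arXiv:1702.05985, version of September 2018.

Guntuboyina, A. (2011). Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Transactions on Information Theory*, 57(4); arXiv:1002.0042.

Jamieson, K., Malloy, M., Nowak, R., & Bubeck, S. (2013). On finding the largest mean among many. arXiv:1306.3917.

Krishnamurthy, A. (2015). Minimax structured normal means inference. arXiv:1506.07902.

Venkataramanan, R., & Johnson, O. (2018). A strong converse bound for multiple hypothesis testing, with applications to high-dimensional estimation. *Electronic Journal of Statistics*, 12(1), 1126-1149.

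## SUPPLEMENTARY MATERIAL

## A COMPLETE PROOF OF THE LOCALIZATION THEOREM

### A.1 OVERVIEW

Write $H=H_{\mathrm{sel}}$. Because $\Delta_1$ is the smallest gap, the definition of $H$ says exactly that

$$s\ge H\quad\Longleftrightarrow\quad e^{-s\Delta_k^2}\le\min\{\delta,1/k\}\ \text{ for all }1\le k\le K.\tag{1}$$

The lower bound uses (1) from right to left, and the upper bound uses it from left to right.

### A.2 LOWER BOUND

Let $\widehat J$ be $\delta$-correct with $m$ observations per candidate. Under $P_0$, the vector $Z=(X_{i,t}-\mu_i)_{i,t}$ is standard Gaussian. Swap $j\ge1$ shifts its mean by a vector $v$ with $\|v\|^2=2m\Delta_j^2$. Hence

$$L_j=\frac{dP_j}{dP_0}=e^{\langle v,Z\rangle-\|v\|^2/2},\qquad \mathbb E_0L_j^2=e^{\|v\|^2}=e^{2m\Delta_j^2}.$$

Since $P_j(\widehat J=j)\ge3/4$, Cauchy–Schwarz gives

$$\frac12\le P_j(\widehat J=j)^2=\Big(\mathbb E_0\big[L_j\mathbf 1\{\widehat J=j\}\big]\Big)^2\le e^{2m\Delta_j^2}\,P_0(\widehat J=j).$$

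The events $\{\widehat J=j\}$, $j\ge1$, are disjoint errors under $P_0$. Thus, for every $1\le k\le K$,

$$k\,e^{-2m\Delta_k^2}\le\sum_{j=1}^ke^{-2m\Delta_j^2}\le2\sum_{j=1}^kP_0(\widehat J=j)\le2\delta.$$

Divide by $k$, square, and use $4\delta\le1$:

$$e^{-4m\Delta_k^2}\le\frac{4\delta^2}{k^2}\le\min\{\delta,1/k\}.$$

By (1), $4m\ge H$.

### A.3 UPPER BOUND

Take $m=\lceil8H\rceil$ and select the largest sample mean. The standard normal density satisfies $\phi(z+u)\le e^{-z^2/2}\phi(u)$ for $z,u\ge0$. Integrating over $u\ge0$ gives the usual tail bound $1-\Phi(z)\le\frac12e^{-z^2/2}$.

Under every $P_j$ the gaps are $\Delta_1,\dots,\Delta_K$. The sample mean of the competitor with gap $\Delta_k$, minus that of the best candidate, has law $N(-\Delta_k,2/m)$. By a union bound, then (1) with $s=m/8$, then monotonicity of the integrand,

$$P_j(\widehat J\ne j)\le\frac12\sum_{k=1}^Ke^{-m\Delta_k^2/4}\le\frac12\sum_{k=1}^K\min\{\delta,1/k\}^2\le\frac12\int_0^\infty\min\{\delta,1/x\}^2\,dx=\delta.$$

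The selector is therefore $\delta$-correct, and Theorem 1 follows. □

## B OPTIMALITY OF THE UPPER CONSTANT

The example is the classical orthogonal-signal problem at its critical rate, where the union bound has the correct exponent (Gallager, 1968, Chapter 8). We prove what is needed directly.

Take $K\ge4$, $\delta=1/K$, and $\mu=(1,0,\dots,0)$, so that $H_{\mathrm{sel}}=\log K$. Let $m=m^\star_{\mathrm{sel}}$, and write $\bar X_j$ for the sample means. The density of $P_j$ is $e^{m\bar X_j}$ times a factor that does not depend on $j$. Selecting the largest sample mean therefore maximizes $\sum_jP_j(\widehat J=j)$. By symmetry this rule has the same error under every $P_j$. Since some selector is $\delta$-correct, this one is too.

Put $q=1-\Phi(\sqrt m/2)$. Under $P_0$, the rule errs whenever $\bar X_0<1/2$ and some other sample mean exceeds $1/2$. By independence,

$$q\big(1-(1-q)^K\big)\le1/K.$$

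If $q\ge2/K$, the left side would be at least $2(1-e^{-2})/K>1/K$. Hence

$$\frac2K>q\ge\phi\big(\sqrt m/2+1\big).$$

Taking logarithms gives

$$m^\star_{\mathrm{sel}}\ge(8-o(1))\log K=(8-o(1))H_{\mathrm{sel}}\qquad(K\to\infty),$$

which proves Proposition 1. □
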